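# Parsimonious Least Norm Approximation Pays No Logarithm for Unknown Decay Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parsimonious least norm approximation (PLNA) of Bradley, Mangasarian and Rosen minimizes a weighted sum of the 1-norm residual of a linear system and the number of nonzeros in its solution. We determine its error on the type of system on which it was tested: the columns are real decaying exponentials sampled at $m$ equally spaced times, and the noise is independent Gaussian with variance $\sigma^2$. If the relative weight of the cardinality term is a suitable absolute constant times $\sigma$, a global solution recovers any $k$-term signal with expected 1-norm error $O(\sigma\sqrt{km})$. There is no logarithmic factor, and no dependence on the number of columns, the separation of the rates or the amplitudes. In the worst case this order cannot be improved even when the $k$ rates are known. By contrast, for sufficiently rich sets of columns, combinatorial search with the correct $k$ has worst-case error of exact order $\sigma\sqrt{km\log(e+k^{-1}\log m)}$.

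**Keywords** Minimal cardinality, least norm approximation, exponential sums, oracle inequality

## 1 Introduction

Many measurement problems call for the recovery of a sum of a few decaying exponentials from noisy samples. With equally spaced samples and a list of candidate decay rates, this leads to a corrupted system $Ax=b+p$ in which

$$A_{ij}=q_j^{\,i},\qquad i=0,\dots,m-1,\quad j=1,\dots,n. \tag{1}$$

Here $m\ge2$, and the *nodes* $q_j\in[0,1]$ are distinct but otherwise arbitrary. The vector $b$ is the true signal, and $p$ has independent $N(0,\sigma^2)$ components. Bradley, Mangasarian and Rosen [2] used such a system to test the PLNA problem

$$\min_x\ \|Ax-b-p\|_1+\mu\,\mathrm{card}(x),\qquad \mu=\frac{\lambda}{1-\lambda}, \tag{2}$$

and its smooth version

$$\min_x\ \|Ax-b-p\|_1+\mu\sum_j\bigl(1-e^{-\alpha|x_j|}\bigr). \tag{3}$$

They judged solutions by the true system residual $\|Ax-b\|_1$. For several values of $k$, PLNA did better in this respect than the combinatorial search

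$$\min_x\ \{\|Ax-b-p\|_1 \mid \mathrm{card}(x)\le k\}, \tag{4}$$

which we write with at most, rather than exactly, $k$ nonzeros.

In this paper we ask how much the true system residual suffers from not knowing the decay rates, and whether PLNA can really be more accurate than a search that is told the correct $k$.

Let $b$ be a combination of $k$ columns, $1\le k\le m$, and let $\mu=C_0\sigma$ for a suitable absolute constant $C_0$. We show that a global solution $\hat x$ of (2), or of (3) with $\alpha\ge 2m/\mu$, satisfies

$$\mathbb E\|A\hat x-b\|_1\le C\sigma\sqrt{km}$$

for every matrix (1) (Theorem 4.1, which also treats arbitrary $b$). For suitable nodes, no estimator does better even if it knows which $k$ columns are present (Proposition 5.1). When $A$ contains those nodes and a geometric range of decay rates, the worst-case error of (4) is larger by a factor of exact order $\sqrt{\log(e+k^{-1}\log m)}$ (Theorem 5.2). Thus PLNA beats the search by an unbounded factor when $k=o(\log m)$.

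Earlier guarantees contain logarithms. For general matrices, cardinality-penalized least squares uses a penalty of order $\sigma^2\log(en/k)$ per term and has squared error of order $\sigma^2k\log(en/k)$, which is unimprovable in general [1, 9]. The bounds of Wang [12] for a 1-norm residual with a 1-norm penalty contain $\log n$ and need conditions on $A$. Butucea, Delmas, Dutfoy and Hardy [3] treat separated real decay rates in continuous time, with a logarithmic loss. Without separation, and even for complex nodes, Ostrovskii [7] obtains squared error $O(\sigma^2k\log(em)\log^2(ek)\log(em/k))$.

The closest result we know concerns another model. For monotone signals with $k$ constant pieces, Gao, Han and Zhang [5, Section 4.5] show that the optimal 1-norm error has order $\sigma\sqrt{km}$ and is attained by isotonic regression, while the best $k$-piece least squares fit loses an iterated logarithm. Our comparison is an analogue of theirs. Here, however, there is no shape constraint, and the optimal order is attained by a constant cardinality penalty.

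The usual comparison of objective values at $\hat x$ and at the true solution gives only $\sigma\sqrt{m(k+\log m)}$. To remove the logarithm we cut the error at gaps among its decay rates, and each time exchange only the slowly decaying terms for the true ones. This shows that spurious terms are rare among the slow rates. The fast ones contribute little to the 1-norm.

We close this section with our notation. A prime denotes the transpose, $\mathrm{card}(x)$ is the number of nonzeros of $x$, and $e$ is the base of the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The Chebyshev polynomial of degree $j$ is $T_j$. A *window* $W$ is a set of consecutive row indices, and $h_W$ is the restriction of $h$ to $W$. Solutions are assumed to be selected measurably. In all proofs we scale so that $\sigma=1$. Finally,

$$L=\log(m+1),\qquad D(k,N)=k\log(e+N/k)\le k+N .$$

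## 2 Sums of Decaying Exponentials

The *level* of a node $q\in[0,1]$, or of its column, is

$$\ell(q)=\log\bigl(1+m(1-q)\bigr)\in[0,L].$$

A column of level $\ell$ lasts for about $me^{-\ell}$ samples.

Let $U$ be a list of $k$ nodes, repetitions allowed. Let $V_U$ be the space of vectors $h\in R^m$ such that

$$h(z):=\sum_i h_iz^i\equiv\frac{P(z)}{\prod_{q\in U}(1-qz)}\pmod{z^m},\qquad \deg P<k. \tag{5}$$

This space has dimension at most $k$, contains the columns with nodes in $U$, and grows with $U$. It consists of the solutions of the recurrence with characteristic polynomial $Q(z)=\prod_{q\in U}(z-q)$. Hence the restriction of $h$ to a window of length $w$ has the form (5) with $w$ in place of $m$.

Part (a) below is a known projector argument; see [7, Proposition 2.2]. Part (c) is a discrete counterpart of an inequality of Erdélyi [4].

**Lemma 2.1 Norm Comparisons** *Let $h\in V_U$, where $U$ has length $k$, and let $W$ be a window of length at least $m/2$. Then*

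*(a)* $\ h_i^2\le k\|h\|_2^2/\min(i+1,m-i)$,

*(b)* $\ \|h_W\|_1^2\le Cm\bigl(\sum_{q\in U}e^{-\ell(q)}\bigr)\|h_W\|_2^2$,

*(c)* $\ \|h_W\|_\infty^2\le Cm^{-1}\bigl(k^2+\sum_{q\in U}e^{\ell(q)}\bigr)\|h_W\|_2^2$.

**Proof** Let $\Pi$ be the orthogonal projector onto the length $w$ version of $V_U$, with indices $0,\dots,w-1$. Then $\Pi_{jj}$ is the maximum of $f_j^2$ over unit vectors $f$ in that space.

(a) Take $w=\min(i+1,m-i)$. Since the trace of $\Pi$ is at most $k$, some $\Pi_{jj}\le k/w$. Use the window of length $w$ in which $i$ occupies position $j$.

For the other parts we first consider infinite sequences. Suppose that $1\notin U$, and put $\tau=\sum_{q\in U}(1-q)^{-1}$ and $R=1+1/(2\tau)$. Let $f=\sum f_iz^i$ be the rational function in (5). Write $f=BG$, where

$$B=\prod_{q\in U}\frac{z-q}{1-qz},\qquad G=P/Q .$$

We have $|B|=1$ on the unit circle. Since $1-qR\ge(1-q)/2$, on $|z|=R$ we have

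$$|B|\le\prod_{q\in U}\frac{R-q}{1-qR}\le\exp\bigl(4(R-1)\tau\bigr)=e^2 .$$

The function $G$ is analytic for $|z|\ge1$ and vanishes at infinity. Its mean square on $|z|=R$ is therefore at most that on the unit circle. Hence

$$\sum_iR^{2i}f_i^2\le e^4\sum_if_i^2,\qquad\text{and so}\qquad \sum_if_i^2\le2\sum_{i<w}f_i^2\quad\text{if } w\ge10\tau. \tag{6}$$

Also $f$ is orthogonal to $B$ on the unit circle, because $G$ has mean zero there. Thus $f_0$ is the scalar product of $f$ with $1-B(0)B$, and

$$f_0^2\le\bigl(1-B(0)^2\bigr)\sum_if_i^2\le2\sum_{q\in U}(1-q)\sum_if_i^2. \tag{7}$$

(b) If $\sum e^{-\ell(q)}\ge1/40$, use the Cauchy–Schwarz inequality. Otherwise $\tau\le2m\sum e^{-\ell(q)}\le m/20$. Then (6), applied on $W$, gives $\|h_W\|_1^2\le C(1-R^{-2})^{-1}\|h_W\|_2^2\le C\tau\|h_W\|_2^2$.

(c) Every index of $W$ is an endpoint of a subwindow of length $w\ge m/4$. Since $1-q\le e^{\ell(q)}/m$, it suffices to bound $\Pi_{00}$ and $\Pi_{w-1,w-1}$ by $C(k^2/w+\sum(1-q))$. This is trivial if $w\le10k$.

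Otherwise put $\beta=1-10k/w$. Multiplying the $i$th component of a vector by $\beta^i$ preserves its first component and does not increase its norm. It replaces the nodes by $\beta q$, for which $\tau\le w/10$. So (6) and (7) give $\Pi_{00}\le4\sum(1-\beta q)$, as required.

For the last index, note that the orthogonal complement of the space consists of the coefficient vectors of the polynomials $QS$ with $\deg S<w-k$. Reversing the $w-k$ coefficients of $S$ preserves the norm of $QS$. The last coefficient of the new product is $S(0)$, and $|S(0)|\ge|Q(0)S(0)|$. Hence $1-\Pi_{w-1,w-1}\ge1-\Pi_{00}$. $\square$

A sum with few terms can therefore be cut stably into a flat part and a short-lived part, however closely its nodes cluster.

**Lemma 2.2 Splitting at a Gap** *There is an absolute constant $\epsilon\in(0,1/4]$ with the following property. Let $r>0$, let $g$ be a linear combination of at most $\epsilon r$ columns, and let $W$ be a window of length at least $m/2$. Then there is $\bar r\in[r/4,r/2]$ such that the sum $g^-$ of the terms of level at most $\bar r$, and $g^+=g-g^-$, satisfy*

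$$\|g^-\|_2\le2\|g\|_2,\qquad \|g^-\|_\infty\le\tfrac1{64}\sqrt{e^{\bar r}/m}\,\|g\|_2,\qquad \|g^+\|_1\le\tfrac1{64}\sqrt{me^{-\bar r}}\,\|g\|_2,$$

*where all norms are taken over $W$.*

**Proof** Let $U$ be the set of nodes of $g$. The function $t\mapsto\sum_{q\in U}e^{-|\ell(q)-t|}$ has integral at most $2\epsilon r$ over the line. It is therefore at most $8\epsilon$ at some $\bar r\in[r/4,r/2]$. Also $|U|^2\le16\epsilon^2\bar r^2\le16\epsilon^2e^{\bar r}$. Lemma 2.1 gives

$$\|g^-\|_\infty\le C\sqrt{\epsilon e^{\bar r}/m}\,\|g^-\|_2,\qquad \|g^+\|_1\le C\sqrt{\epsilon me^{-\bar r}}\,\|g^+\|_2 .$$

Thus the scalar product of $g^-$ and $g^+$ over $W$ is at most $C\epsilon\|g^-\|_2\|g^+\|_2$ in absolute value. For small $\epsilon$ this implies $\|g^\pm\|_2\le2\|g\|_2$, and the remaining bounds follow. $\square$

The *profile* of a list is the multiset of the integer parts of its levels. For a family $\mathcal U$ of lists of length $k$ with $M$ distinct profiles, put

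$$V_{\mathcal U}=\bigcup_{U\in\mathcal U}V_U,\qquad \Gamma=\Gamma(\mathcal U)=k+\log M .$$

If all levels are at most $N$, then $M\le\binom{k+\lfloor N\rfloor}{k}$, so

$$\Gamma\le3D(k,N)\le3(k+N). \tag{8}$$

**Lemma 2.3 Covering by Profiles** *For every window $W$ and $0<\eta\le1$, the set $\{h_W\mid h\in V_{\mathcal U},\ \|h_W\|_2\le1\}$ can be covered by $M(C/\eta)^{2k}$ Euclidean balls of radius $\eta$.*

**Proof** Write the levels of each list in increasing order, and define

$$\mathrm{dist}(U,\tilde U)=\max_{j\le k}\Bigl|\sum_{i\le j}(\ell_i-\tilde\ell_i)\Bigr| .$$

A ball of radius $\eta/2$ for this distance has volume $\eta^k$ and lies in a cube of side $2\eta$ with the same center. The level vectors lie in $M$ unit cubes. Hence a maximal $\eta$-separated subfamily of $\mathcal U$ has at most $M(3/\eta)^k$ members.

Suppose that $\mathrm{dist}(U,\tilde U)\le\eta$. Multiplication by

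$$\Theta(z)=\prod_{q\in U}(1-qz)\Big/\prod_{\tilde q\in\tilde U}(1-\tilde qz), \tag{9}$$

followed by truncation, maps $V_U$ into $V_{\tilde U}$ on any window. Let $\rho=1+1/m$, $|z|=1/\rho$ and $\zeta=1/z$. A node of level $\ell$ is $q=\rho-y$ with $y=e^\ell/m$. The derivative of $\log(\zeta-q)$ with respect to $\ell$ is

$$\psi(\ell)=\frac{y}{y-\omega},\qquad \omega=\rho-\zeta .$$

Since $|y-\omega|=|\zeta-q|\ge y$, we have $|\psi|\le1$ and $|y-\omega|\ge\max(y,|\omega|/2)$. The total variation of $\psi$ is therefore at most

$$\int_0^\infty\frac{|\omega|\,dy}{\max(y,|\omega|/2)^2}\le4 .$$

The levels remain ordered along the segment joining the two level vectors. Summation by parts bounds $|\sum_j\psi(\cdot)(\ell_j-\tilde\ell_j)|$ by $5\eta$ at each point of this segment. Integrating gives $|\Theta(z)-1|\le e^{5\eta}-1$.

By Parseval's identity on $|z|=1/\rho$, and since $\rho^m\le e$, the map moves $h_W$ by at most $C\eta\|h_W\|_2$. It remains to cover a ball of bounded radius in each of the selected subspaces by $(C/\eta)^k$ balls, and to rescale $\eta$. $\square$

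We shall use this lemma through Dudley's inequality [11, Theorem 8.1.6]. Let $X$ be a process with $X(0)=0$ whose increments $X(h)-X(g)$ have subgaussian norm at most $C\|h_W-g_W\|_2$. Then for $R>0$ and $t\ge0$, with probability at least $1-2e^{-t}$,

$$|X(h)|\le CR\sqrt{\Gamma+t}\qquad\text{for all }h\in V_{\mathcal U}\text{ with }\|h_W\|_2\le R. \tag{10}$$

## 3 The Noisy 1-Norm Objective

With $\sigma=1$, put

$$F(h)=\|p-h\|_1-\|p\|_1,\qquad H(h)=\mathbb EF(h),\qquad s=\mathrm{sign}(p),\qquad \gamma=(2\pi)^{-1/2}.$$

Both $F$ and $H$ are convex, are sums over the indices, and are 1-Lipschitz for the 1-norm. The $i$th summand of $H$ is even and has derivative $2\Phi(h_i)-1$, where $\Phi$ is the normal distribution function. It is thus comparable to $\min(h_i^2,|h_i|)$, and

$$\|h\|_1\le C\bigl(\sqrt{mH(h)}+H(h)\bigr),\qquad \|h\|_2\le C\bigl(\sqrt{H(h)}+H(h)\bigr). \tag{11}$$

The convexity argument and the quadratic expansion in the next two proofs are familiar from fixed-dimensional 1-norm regression [8]. We need them uniformly over the nodes.

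**Lemma 3.1 Uniform Lower Bound** *For every family $\mathcal U$ and $t\ge0$, with probability at least $1-Ce^{-t}$,*

$$F(h)\ge\tfrac12H(h)-C(\Gamma+t)\qquad\text{for all }h\in V_{\mathcal U}.$$

**Proof** We show that if $Y/\Gamma$ exceeds a large absolute constant, then with probability at least $1-Ce^{-cY}$,

$$|F(h)-H(h)|\le Y/4\qquad\text{for all }h\in V_{\mathcal U}\text{ with }H(h)\le Y. \tag{12}$$

The lemma follows by applying (12) with $Y=2^jC(\Gamma+t)$ for all $j\ge0$.

If $H(h)\le Y$, then $\|h\|_2\le CY$ by (11). Since $k\le Y$, Lemma 2.1(a) gives $|h_i|\le1$ on $J=\{i\mid d\le i<m-d\}$, where $d=\lceil CY^3\rceil$. The other indices form at most two windows of length at most $d$. We bound the contribution of each window to (12) by $Y/12$.

On $J$ we have $\|h_J\|_2^2\le CY$. The bound follows from (10), with $t$ a small multiple of $Y$.

Now let $I$ be an end window, and let $F_I,H_I$ be the sums over $I$. We first reduce to a small number of subspaces. The function $\pi_U(\zeta)=\sum_{q\in U}q^\zeta$, with zero nodes omitted, is analytic and bounded by $k\le d$ in the right half-plane. For each $j\ge0$ with $2^j<d$, expand it in powers of $\zeta/(3\cdot2^{j-1})-1$. The coefficients are at most $d$ in modulus, and the variable is at most $1/3$ in modulus on $[2^j,2^{j+1}]$. Round the first $O(\log d)$ coefficients of each expansion to multiples of $cd^{-2}$. This sorts all lists into at most $\exp(C\log^3d)$ classes, within each of which

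$$|\pi_U(l)-\pi_{\tilde U}(l)|\le d^{-2}\qquad(1\le l<d).$$

Choose one representative $\tilde U$ from each class. The multiplier (9) equals

$$\exp\sum_{l\ge1}\bigl(\pi_{\tilde U}(l)-\pi_U(l)\bigr)z^l/l .$$

The first $d$ coefficients of $\Theta-1$ thus have absolute sum at most $e^{1/d}-1\le2/d$. Since $\|h_I\|_1\le C(\sqrt{dY}+Y)\le Cd$, the vector $h_I$ lies within 1-norm distance $C$ of a representative subspace. Passing to that subspace changes $F_I$ and $H_I$ by at most $C$.

Fix a representative subspace, and let $\mathcal B$ be the symmetric convex body in it on which $H_I\le2Y$. Then $H_I\le CY$ on $4\mathcal B$. For a small constant $\eta$, choose $\mathcal N\subset4\mathcal B$ with $4\mathcal B\subset\mathcal N+\eta\mathcal B$ and $|\mathcal N|\le(C/\eta)^k$.

The variable $|p_i-h_i|-|p_i|$ is bounded in modulus by $|h_i|$, and differs from $|h_i|$ by at most $2|p_i|$. So $F_I(h)-H_I(h)$ is subgaussian with variance parameter at most $C\sum_{i\in I}\min(h_i^2,1)\le CH_I(h)$. Consequently $|F_I-H_I|\le\eta Y$ on all the nets $\mathcal N$, except with probability

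$$2\exp\bigl(C\log^3d+k\log(C/\eta)-c\eta^2Y\bigr). \tag{13}$$

The convex hull of $\mathcal N$ contains $3\mathcal B$. Convexity and $F_I(0)=0$ then give $|F_I|\le CY$ on $3\mathcal B$. Hence $F_I$ and $H_I$ are $CY$-Lipschitz on $2\mathcal B$ for the norm with unit ball $\mathcal B$. It follows that $|F_I-H_I|\le C\eta Y$ on $\mathcal B$.

Choose $\eta$ small, and then $Y/\Gamma$ large. The contribution of $I$ is at most $Y/12$, and (13) is at most $2e^{-cY}$. $\square$

**Lemma 3.2 Expansion in a Flat Direction** *For sufficiently large $m$, with probability at least $1-1/m$,*

$$\bigl|F(u+g)-F(u)+s'g-\gamma(\|g\|_2^2+2u'g)\bigr|\le1 \tag{14}$$

*for all $u$ and $g$ that are combinations of at most $L$ columns and satisfy $\|u\|_2,\|g\|_2\le L^2$ and $\|g\|_\infty\le m^{-1/5}$.*

**Proof** We have $F(u+g)-F(u)+s'g=\sum_iZ_i$, where

$$Z_i=\int_{u_i}^{u_i+g_i}\bigl(s_i-\mathrm{sign}(p_i-t)\bigr)\,dt .$$

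The integrand has mean $2\Phi(t)-1=2\gamma t+O(t^2)$. So $\sum\mathbb EZ_i$ differs from $\gamma(\|g\|_2^2+2u'g)$ by at most

$$C\sum_i|g_i|(|u_i|+|g_i|)^2\le Cm^{-1/5}L^4 .$$

Also $|Z_i|\le2|g_i|$, and $Z_i=0$ unless $|p_i|\le|u_i|+|g_i|$. Hence $\sum\mathbb EZ_i^2\le Cm^{-1/5}L^4$. By Bernstein's inequality, $\sum Z_i$ deviates from its mean by more than $1/2$ with probability at most $2\exp(-cm^{1/5}L^{-4})$.

By Lemma 2.3, the admissible pairs $(u,g)$ have a Euclidean $m^{-2}$-net of at most $\exp(CL^2)$ admissible pairs. The expression in (14) is $C(\sqrt m+L^2)$-Lipschitz. A union bound completes the proof. $\square$

## 4 The Error of PLNA

We can now prove our main result.

**Theorem 4.1 Oracle Inequality without a Logarithm** *There are absolute constants $C_0$ and $C$ such that the following holds for every matrix (1), every $b\in R^m$ and every $\mu\ge C_0\sigma$. If $\hat x$ is a global solution of (2), or of (3) with $\alpha\ge2m/\mu$, then*

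$$\mathbb E\|A\hat x-b\|_1\le C\sqrt m\,\min_{x\in R^n}\Bigl\{\|Ax-b\|_2+\mu\sqrt{1+\mathrm{card}(x)}\Bigr\}. \tag{15}$$

**Proof** Suppose first that $b=Ax^*$ with $\mathrm{card}(x^*)=k$, and put $h=A(\hat x-x^*)$. We shall prove that

$$\mathbb P\bigl\{\|h\|_1>C(\sqrt{m\kappa}+\kappa)\bigr\}\le Ce^{-\kappa}\qquad\text{for all }\kappa\ge\max(3,\mu k). \tag{16}$$

For $r\ge0$, let $g_r$ be the sum of the terms of $A(\hat x-x^*)$ of level at most $r$, and let $v_r=h-g_r$. Let $\nu(r)$ count the nonzeros of $\hat x$ of level at most $r$.

*Step 1: An exchange inequality.* In (3), reducing a nonzero $|\hat x_j|$ raises the residual at rate at most $m$ and lowers the penalty at rate $\mu\alpha e^{-\alpha|\hat x_j|}$. Optimality gives $e^{-\alpha|\hat x_j|}\le m/(\mu\alpha)\le1/2$. So in both problems each nonzero of $\hat x$ costs at least $\mu/2$, while no component of any vector costs more than $\mu$.

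Replace the components of $\hat x$ of level at most $r$ by those of $x^*$. The objective cannot decrease, so

$$F(h)-F(v_r)+\tfrac\mu2\nu(r)\le\mu k\le\kappa\qquad\text{for every }r. \tag{17}$$

*Step 2: A global bound.* For every $j\ge1$, apply Lemma 3.1 to all lists of length $j$, with $t=\kappa+j$. By (8), outside an event of probability $Ce^{-\kappa}$,

$$F(h)\ge\tfrac12H(h)-C(\nu(L)+k+L+\kappa).$$

Since $v_L=0$, (17) gives, for large $C_0$,

$$H(h)+\mu\nu(L)\le C_1(L+\kappa). \tag{18}$$

By (11), this proves (16) if $\kappa\ge L/4$ or if $m$ is bounded. We may thus assume that $\kappa<L/4$ and that $m$ exceeds any required absolute constant. In particular $\|h\|_2\le CL$.

Discarding further events of total probability $Ce^{-\kappa}$, we may assume the conclusion of Lemma 3.2, and also that

$$|s'g|\le C_2\sqrt r\,\|g\|_2 \tag{19}$$

whenever $r\ge\kappa$ and $g$ is a combination of at most $r$ columns of level at most $r$. Indeed, (19) follows from (8) and (10), with list length, level bound and $t$ all equal to $\lceil r\rceil$.

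Call $r$ *good* if

$$\|g_r\|_2^2+\mu\nu(r)\le Kr\qquad\text{and}\qquad\|v_r\|_1\le\sqrt{Km}\,e^{-r/3}.$$

Here $K\ge2C_1$ is an absolute constant, chosen below independently of $C_0$. We then take $C_0\ge(K+1)/\epsilon$, with $\epsilon$ from Lemma 2.2. Since $k\le\kappa/\mu$, the vector $h$ has at most $\epsilon L$ terms, and $g_r$ has at most $\epsilon r$ terms for every good $r\ge\kappa$.

*Step 3: There is a good level in $[L/4,L/2]$.* Let $d=\lceil L^4\rceil$ and $J=\{i\mid d\le i<m-d\}$. Lemma 2.1(a) gives $|h_i|\le1$ on $J$, so $\|h_J\|_2^2\le CL$ by (18). Lemma 2.2, applied to $h$ on $J$, gives $r\in[L/4,L/2]$ with

$$\|(g_r)_J\|_2^2\le CL,\qquad \|(v_r)_J\|_1\le C\sqrt{Lm}\,e^{-r/2}.$$

Lemma 2.1(c) on the full window gives $\|g_r\|_\infty^2\le CLm^{-1/2}\|g_r\|_2^2$. The $2d$ indices outside $J$ therefore carry at most half of $\|g_r\|_2^2$, and $\|g_r\|_2^2\le CL$. Those indices contribute at most $2d(\|h\|_2+\|g_r\|_2)\le CL^5$ to $\|v_r\|_1$. Together with (18), this shows that $r$ is good when $K$ and $m$ are large.

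*Step 4: Descent.* Let $r$ be good, with $4\kappa\le r\le L/2$. Apply Lemma 2.2 to $g_r$ on the full window. This gives $\bar r\in[r/4,r/2]$, so that $\bar r\ge\kappa\ge3$. Writing $g=g_{\bar r}$, we have

$$\|g\|_2\le2\sqrt{Kr},\qquad \|g\|_\infty\le\tfrac1{64}\sqrt{Kre^{\bar r}/m},\qquad \|g_r-g\|_1\le\tfrac1{64}\sqrt{Krme^{-\bar r}}.$$

We claim that $\bar r$ is good. Since $v_{\bar r}=v_r+(g_r-g)$,

$$\|v_{\bar r}\|_1\le\sqrt{Km}\,e^{-\bar r/3}\Bigl(e^{-\bar r/3}+\tfrac1{32}\sqrt{\bar r}\,e^{-\bar r/6}\Bigr)\le\sqrt{Km}\,e^{-\bar r/3}.$$

Moreover,

$$|g'v_{\bar r}|\le\|g\|_\infty\bigl(\|g_r-g\|_1+\|v_r\|_1\bigr)\le\frac{Kr}{64^2}+\frac{K\sqrt r}{64}e^{\bar r/2-r/3}\le\frac{K\bar r}8 .$$

For large $m$, Lemma 3.2 applies to $g$ and $u=v_{\bar r}=h-g$. Also (19) applies at level $\bar r$, because $g$ has at most $\epsilon r\le\bar r$ terms. Substituting both into (17) gives

$$\gamma\|g\|_2^2+\tfrac\mu2\nu(\bar r)\le\kappa+1+C_2\sqrt{\bar r}\,\|g\|_2+\tfrac\gamma4K\bar r .$$

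Bound the term containing $C_2$ by $\frac\gamma2\|g\|_2^2+C_2^2\bar r/(2\gamma)$. Since $\gamma<1$, we obtain

$$\|g\|_2^2+\mu\nu(\bar r)\le(C_3+K/2)\,\bar r,$$

where $C_3$ does not depend on $K$. Taking $K\ge2C_3$ proves the claim.

Starting from Step 3 and repeating the descent, we reach a good $r<4\kappa$. Then

$$\|h\|_1\le\sqrt m\,\|g_r\|_2+\|v_r\|_1\le\sqrt{4K\kappa m}+\sqrt{Km},$$

which proves (16).

*Step 5: Arbitrary $b$.* Let $x^*$ attain the minimum in (15). Its support columns are independent, so $k=\mathrm{card}(x^*)\le m$. Put $\Delta=\|Ax^*-b\|_2$ and $\kappa_0=3+\mu k+2\Delta^2$.

Apply the Cauchy–Schwarz inequality to the Gaussian likelihood ratio. Any event determined by the data satisfies $\mathbb P_b\le e^{\Delta^2/2}\,\mathbb P_{Ax^*}^{1/2}$, where the subscript is the true signal. So the event in (16), with $h=A(\hat x-x^*)$, has probability at most $Ce^{-\kappa/4}$ for $\kappa\ge\kappa_0$. Integration gives

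$$\mathbb E\|A\hat x-b\|_1\le\sqrt m\,\Delta+C(\sqrt{m\kappa_0}+\kappa_0).$$

This implies (15) if $\kappa_0\le m$. If $\kappa_0>m$, comparison of the objective values at $\hat x$ and $x^*$ gives

$$\mathbb E\|A\hat x-b\|_1\le\sqrt m\,\Delta+2\,\mathbb E\|p\|_1+\mu k\le\sqrt m\,\Delta+2\sqrt{m\kappa_0}+\mu\sqrt{mk},$$

which again implies (15). $\square$

## 5 Comparison with Known Rates and with Combinatorial Search

Throughout this section $1\le k\le m$. Let $V^0$ be the span of the columns with the $k$ nodes

$$e^{-j/(km)},\qquad j=0,\dots,k-1. \tag{20}$$

Their levels are less than 1. After an affine change of variable, $V^0$ consists of the polynomials of degree less than $k$, evaluated at points $0=\xi_0<\dots<\xi_{m-1}=1$ whose gaps lie between $c/m$ and $C/m$.

### 5.1 Comparison of PLNA with Known Rates

**Proposition 5.1 Lower Bound for Known Rates** *Every estimator $\hat b$, as a function of $b+p$, satisfies*

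$$\sup_{b\in V^0}\mathbb E\|\hat b-b\|_1\ge c\sigma\sqrt{km}.$$

**Proof** Let $\Pi$ be the orthogonal projector onto $V^0$, and let $j$ be the largest odd integer not exceeding $k$. The polynomial $T_j(\xi-\xi_i)/(j(\xi-\xi_i))$ has degree less than $k$ and modulus 1 at $\xi_i$. On $[0,1]$ its modulus is at most $\min(1,1/(j|\xi-\xi_i|))$. The sum of its squares over the sample points is thus at most $Cm/k$, and $\Pi_{ii}\ge ck/m$.

Give $b$ the prior $N(0,\beta\Pi)$. The posterior of $b_i$ is normal with variance $\Pi_{ii}\beta/(1+\beta)$. As $\beta\to\infty$, the Bayes risk tends to $\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge c\sqrt{km}$. $\square$

### 5.2 Comparison of PLNA with Combinatorial Search

Call $A$ *$k$-rich* if it contains the nodes (20) and, for each integer $0\le j\le L/2$, a node with level in $[j,j+1)$. Such a matrix needs no more than $k+L/2+1$ columns.

We shall use Sudakov's minoration for random signs [10, Section 5.3]. If $N$ vectors $f$ have pairwise Euclidean distances at least $a$ and satisfy $\|f\|_\infty\le\beta$, then

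$$\mathbb E\max_f s'f\ge c\min\bigl(a\sqrt{\log N},\,a^2/\beta\bigr). \tag{21}$$

**Theorem 5.2 Exact Order for Combinatorial Search** *Let $x_c$ solve (4), and let $D=k\log(e+L/k)$. For every matrix (1),*

$$\sup_{b=Ax^*,\ \mathrm{card}(x^*)\le k}\mathbb E\|Ax_c-b\|_1\le C\sigma\sqrt{mD}.$$

*If $A$ is $k$-rich, the supremum is at least $c\sigma\sqrt{mD}$.*

**Proof** Put $h=Ax_c-b$. Then $F(h)\le0$, and $h$ has at most $2k$ terms. By (8) and Lemma 3.1,

$$\mathbb P\{H(h)>C(D+t)\}\le Ce^{-t}. \tag{22}$$

Since $D\le2m$, (11) gives the upper bound.

If $L/k$ is bounded, Proposition 5.1 gives the lower bound. We may therefore assume that $L/k$, and with it $m$ and $D/k$, exceeds any required constant. For a small constant $\theta$, take the signal $b\in V^0$ given by

$$b_i=\theta\sqrt{D/m}\;T_{k-1}(2\xi_i-1).$$

We show that the search spends a fixed fraction of its columns on noise, and then has too few left to follow the oscillations of $b$.

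*Step 1: Fitting noise gains $cD$.* Choose $N\ge cL$ columns whose levels $\ell_j\le L/2+1$ are a large constant apart. Normalize them to unit vectors $u_j$. Lemma 2.1(b,c) gives

$$\|u_j\|_\infty\le C\sqrt{e^{\ell_j}/m},\qquad |u_i'u_j|\le Ce^{-|\ell_i-\ell_j|/2}.$$

So their Gram matrix has eigenvalues in $[1/2,2]$, and $\sum_j\|u_j\|_\infty\le Cm^{-1/4}$.

By the Varshamov–Gilbert bound [6, Lemma 4.10], there are at least $\exp(ck\log(N/k))\ge e^{cD}$ subsets $S\subset\{1,\dots,N\}$ of size $k$ whose pairwise symmetric differences have size at least $k/2$. The vectors $f_S=\sum_{j\in S}u_j$ satisfy $\|f_S\|_2^2\le2k$ and are at least $\sqrt k/2$ apart.

By (21), $\max_Ss'f_S$ has mean at least $c\sqrt{kD}$. By the Efron–Stein inequality its variance is at most $Ck$. Hence, with probability at least $0.9$, some $S$ satisfies $s'f_S\ge c_1\sqrt{kD}$. Also $|s'b|\le4\theta\sqrt D$ with probability at least $15/16$.

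The vector $f=\theta\sqrt{D/k}\,f_S$ is a combination of $k$ columns, so it competes in (4). Lemma 3.2 applies with $u=0$ and $g=f-b$. For $\theta=c_1/12$ it gives

$$F(h)\le F(f-b)\le-c_1\theta D+4\theta\sqrt D+6\theta^2D+1\le-c_2D. \tag{23}$$

*Step 2: This gain requires many fast columns.* For a small constant $\delta$, put $r=k(L/k)^\delta$. Let $\mathcal U$ be the family of lists of length $2k$ with at most $\delta k$ nodes of level above $r$. Count separately the profiles of the $\lfloor\delta k\rfloor$ highest levels and of the others. For large $L/k$, (8) gives

$$\Gamma(\mathcal U)\le3D(2k,r)+3D(\delta k,L)\le C(k+\delta D)\le C\delta D .$$

By Lemma 3.1, with probability at least $1-Ce^{-\delta D}$ we have $F\ge-C\delta D$ on $V_{\mathcal U}$. Fix $\delta$ so that $C\delta<c_2$. Then (23) shows that $h\notin V_{\mathcal U}$. The nodes of $b$ have levels below $r$. So more than $\delta k$ nonzeros of $x_c$ have levels above $r$, and fewer than $(1-\delta)k$ have levels at most $r$.

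*Step 3: The remaining columns cannot approximate $b$.* By (22) and (11), $\|h\|_2\le CD$ except with probability $Ce^{-D}$. For large $L/k$ we have $2k\le\epsilon r$ and $r\ge D$. Lemma 2.2 splits $h$ at a level in $[r/4,r/2]$, and its fast part $v$ satisfies

$$\|v\|_1\le CD\sqrt m\,e^{-r/8}\le\sqrt m .$$

All terms of $v$ belong to $Ax_c$. Thus $y=Ax_c-v$ is a combination of fewer than $(1-\delta)k$ columns, all with positive nodes. We claim that

$$\|y-b\|_1\ge c\theta\delta^2\sqrt{mD}. \tag{24}$$

For $k=1$ this holds because $y=0$. For $k\ge2$ consider the $k$ disjoint intervals

$$X_j=\Bigl\{\tfrac12(1+\cos\varphi)\ \Bigm|\ 0\le\varphi\le\pi,\ |(k-1)\varphi-j\pi|\le\pi/3\Bigr\},\qquad 0\le j<k .$$

If $\xi_i\in X_j$, then $(-1)^jb_i\ge\frac\theta2\sqrt{D/m}$. Since $m/k^2$ is large, $X_j$ contains at least $cm(1+\min(j,k-1-j))/k^2$ sample points.

Say that $y$ *misses* $X_j$ if $(-1)^jy_i\le0$ at all these points. If $y$ misses $w$ intervals, it takes strictly alternating signs at $k-2w$ or more points. By Descartes' rule of signs it then has at least $k-2w$ terms. Hence $w>\delta k/2$. The missed intervals contain at least $cmw^2/k^2$ sample points, which proves (24).

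All the events used hold together with probability at least $1/2$. On their intersection,

$$\|h\|_1\ge\|y-b\|_1-\|v\|_1\ge c\theta\delta^2\sqrt{mD}-\sqrt m .$$

Since $D$ is large, the lower bound follows. $\square$

### 5.3 Observations

1. For $k$-rich matrices and $\mu=C_0\sigma$, the worst-case expected 1-norm errors over $k$-term signals have the following orders.

   | Method | Information supplied | Error |
   |---|---|---|
   | Best estimator on $V^0$ | the $k$ nodes and $\sigma$ | $\sigma\sqrt{km}$ |
   | PLNA (2) | $\sigma$ | $\sigma\sqrt{km}$ |
   | Search (4) | $k$ | $\sigma\sqrt{km\log(e+L/k)}$ |

2. A lower bound on $\mu/\sigma$ is necessary in Theorem 4.1. If $A$ has rank $m$, the optimal value of (2) is at most $\mu m$. Hence $\mathbb E\|A\hat x-b\|_1\ge(\sigma\sqrt{2/\pi}-\mu)m$, even for $b=0$.

3. The advantage over the search is a worst-case statement and grows slowly, like $\sqrt{\log\log m}$ for fixed $k$. Our constants are not optimized, and the results make no numerical prediction for the 26-sample experiment of [2].

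4. Theorem 4.1 concerns global solutions. It does not cover the stationary points returned by the successive linearization algorithm of [2], or small values of $\alpha$.

## 6 Conclusion

For equally spaced samples of real decaying exponentials in Gaussian noise, global solutions of PLNA attain the worst-case 1-norm error order of an estimator that knows the decay rates. One weight, proportional to the noise level, serves for all sample sizes, all sets of candidate rates and all numbers of terms. On rich sets of columns, combinatorial search with the correct cardinality attains this order only when $k$ is at least of order $\log m$. The difference has a simple cause. A fixed budget of columns makes the signal compete with noise at every time scale, whereas a fixed price per column lets the slow terms be judged almost independently of the fast ones.
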